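# Tuning One-Step Heuristics for Portfolios with Transaction Costs: Two Assets versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard heuristic for trading with transaction costs solves a one-period problem in which the costs are divided by a tuning constant. We ask whether such tuning can always bring the loss from transaction costs within a constant factor of its minimum. We study the long-run average loss in a quadratic tracking model with proportional costs and i.i.d. Gaussian shocks.

With two risky assets, one divisor per asset always suffices, whatever the covariances and costs. With three risky assets, it does not. The ratio to the optimal loss can be arbitrarily large even if each asset's cost is replaced by the best time-invariant convex function of that asset's trade. The failure of asset-specific divisors also occurs in the expected-utility model, with log utility, i.i.d. lognormal returns, equal cost rates and no short positions.

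The examples have nearly redundant assets. In the tracking model this is necessary, because the ratio is bounded for each fixed risk matrix. In that model, assigning divisors to suitable portfolios instead of individual assets limits the best ratio to the number of assets.

*Subject Classifications:* Dynamic Programming, Portfolio Optimization

## 1. Introduction

With proportional transaction costs and one risky asset, an optimal strategy keeps the position in a no-trade interval (Constantinides 1979). With several correlated assets, the no-trade region generally has to be computed, and this becomes impractical as the number of assets grows. A common remedy is to optimize one period at a time and charge only a fraction of each trade's cost, on the grounds that the trade will be useful for several periods.

Brown and Smith (2011) call this the *modified one-step strategy*. They take the continuation value from the frictionless model and divide the current transaction costs by a constant. Their dual bounds show that the strategy is close to optimal in many examples with three and ten risky assets. In two cases with larger gaps, changing the divisor helps, and they suggest experimenting with other modifications of the costs.

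In this paper, we ask whether that experiment must succeed. Suppose the investor knows the model and may modify the cost of each asset separately. Is there always a modification whose loss is within a constant factor of the optimal loss? In a quadratic tracking model with i.i.d. Gaussian shocks, the worst-case ratios of long-run average losses, after tuning, are as follows.

| Modification of the costs | One asset | Two assets | $n\ge3$ assets |
|---|---|---|---|
| One common divisor | 1 | unbounded | unbounded |
| A divisor for each asset | 1 | bounded | **unbounded** |
| Any convex function for each asset | 1 | bounded | **unbounded** |
| A divisor for each principal portfolio | 1 | at most 2 | at most $n$ |

The bold entries are the main result. They do not rely on mean-reverting signals, binding constraints or unequal costs. For asset-specific divisors, we also prove the failure in the model of Brown and Smith itself, with log utility.

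Amortizing costs over a holding period is discussed by Grinold and Kahn (2000), and Boyd et al. (2017) treat the weight on costs as a parameter to be tuned. With quadratic costs, Gârleanu and Pedersen (2013) solve the dynamic problem and compare its solution with tuned static rules. With proportional costs, Liu (2004) shows that the problem separates across uncorrelated assets under exponential utility, and Muthuraman and Kumar (2006) compute no-trade regions for correlated assets. Possamaï, Soner and Touzi (2015) and Cai, Rosenbaum and Tankov (2017) relate small-cost problems to the long-run tracking of Brownian motion. Our model is the discrete-time counterpart.

There is also a literature on online optimization with movement costs. Sellke (2020) gives an $(n+1)$-competitive algorithm for arbitrary convex losses in any $n$-dimensional normed space, so it is known that *some* strategy has a ratio depending only on $n$. That algorithm uses the entire history. Argue, Gupta and Guruganesh (2020) bound the performance of simpler rules in terms of a condition number. Lower bounds in this literature compare an algorithm with a clairvoyant on an adversarial sequence. Ours allows the heuristic to be tuned to the instance and compares it with a nonanticipative strategy. We know of no earlier worst-case analysis of the tuned heuristic with proportional costs.

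Section 2 describes the model, §3 gives the performance guarantees, and §4 gives the three-asset examples. Proofs are in the appendix.

## 2. The Portfolio Optimization Model

There are $n$ risky assets. Let $x_t\in\mathbb R^n$ be the *gap* between the investor's post-trade position in period $t$ and the frictionless optimum. Starting from $x_0=0$, the gap evolves as

$$x_t=x_{t-1}+\xi_t+a_t. \tag{1}$$

The shocks $\xi_t$ are independent $N(0,C)$ vectors, and the trade $a_t$ is chosen after $\xi_t$ is observed. Trading costs $\kappa(a)=\sum_i\delta_i|a_i|$, where $\delta_i>0$. We write $\bar{\mathbb E}[Z]=\limsup_{T}T^{-1}\sum_{t\le T}\mathbb E[Z_t]$ for long-run averages. The *loss* of a strategy is

$$L=\bar{\mathbb E}\left[\tfrac12x'Ax+\kappa(a)\right]. \tag{2}$$

The risk matrix $A$ and the shock covariance $C$ are positive definite. We let $L^*$ be the infimum of (2) over nonanticipative strategies. It is finite, and it is positive by Lemma A.1.

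For a mean-variance investor whose target position follows a random walk, (2) is exactly the shortfall from frictionless performance. Here $A$ is the return covariance $\Sigma$ multiplied by the risk aversion. The model also approximates rebalancing to constant weights $\pi$ when returns are i.i.d. In that case a small return shock $G$ moves the weights by approximately $JG$, where

$$J=\operatorname{diag}(\pi)-\pi\pi',$$

so that $C=J\Sigma J$.

Multiplying the gaps, shocks, trades and cost rates by a common factor multiplies every loss by the square of that factor. We use this to normalize examples.

## 3. Some Modified One-Step Strategies

Without frictions the future loss is zero. The one-step strategy with *modified cost* $\hat\kappa$ therefore chooses

$$a_t=\arg\min_a\left\{\hat\kappa(a)+\tfrac12(x_{t-1}+\xi_t+a)'A(x_{t-1}+\xi_t+a)\right\}. \tag{3}$$

We allow any lower semicontinuous convex function $\hat\kappa:\mathbb R^n\to[0,\infty]$ with $\hat\kappa(0)=0$. It may depend on $(A,C,\delta)$, but not on time or on the state. We write $L(\hat\kappa)$ for the loss of this strategy, computed with the true cost $\kappa$.

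We call $\hat\kappa$ *separable* if $\hat\kappa(a)=\sum_i\hat\kappa_i(a_i)$, with each $\hat\kappa_i$ of the same type. This class includes different divisors for purchases and sales, added quadratic or power penalties, and limits on the size of each trade. Let $y_t=Ax_t$ be the vector of marginal losses. For separable costs, (3) is equivalent to

$$-y_{t,i}\in\partial\hat\kappa_i(a_{t,i}),\qquad i=1,\dots,n. \tag{4}$$

With divisors $h_i>0$, we have $\hat\kappa_i(a_i)=b_i|a_i|$, where $b_i=\delta_i/h_i$. The strategy then keeps $|y_{t,i}|\le b_i$. It sells asset $i$ only if $y_{t,i}=b_i$ and buys it only if $y_{t,i}=-b_i$.

### 3.1. A Common Divisor

First suppose that $\hat\kappa=\kappa/h$. In our model, this case includes the rolling buy-and-hold strategy of Brown and Smith. Holding a position for $h$ periods multiplies the quadratic term in (3) by $h$ and adds a constant.

**Proposition 3.1.** ***A common divisor.***

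1. *If $n=1$, then $\inf_hL(\kappa/h)=L^*$.*
2. *If $n=2$, then $\inf_hL(\kappa/h)/L^*$ can be arbitrarily large.*

The first part restates the classical optimality of a no-trade interval. The second holds because two unrelated assets may call for very different holding periods.

### 3.2. A Divisor for Each Asset

Asset-specific divisors remove this difficulty. Let $L^{\rm div}$ be the infimum of the loss over all $(h_1,\dots,h_n)$.

**Proposition 3.2.** ***Asset-specific divisors.***

1. *If $n=2$, then $L^{\rm div}\le450\,L^*$ for all $A$, $C$ and $\delta$.*
2. *For any $n$ and $A$, there is a finite $K(A)$ such that $L^{\rm div}\le K(A)L^*$ for all $C$ and $\delta$.*

The constant 450 is crude. The point of the first part is that the bound remains valid as the correlation approaches $\pm1$.

In that limit, the no-trade region can become very long in the direction of the spread between the two assets. The spread is nevertheless controlled. The investor must trade regularly to manage the risk that the assets share, and suitable divisors direct those trades to the asset that is most out of line.

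### 3.3. A Divisor for Each Principal Portfolio

We can also assign divisors to portfolios. Choose units so that every $\delta_i=1$, and let $e_1,\dots,e_n$ be orthonormal eigenvectors of $A$ in these units.

**Proposition 3.3.** ***Portfolio-specific divisors.*** *Let $\hat\kappa_h(a)=\sum_k|e_k'a|/h_k$. Then $\inf_hL(\hat\kappa_h)\le nL^*$.*

With these costs, (3) reduces to clipping each of the $n$ coordinates $e_k'x$ to an interval. Thus the frictionless continuation value is compatible with a guarantee that depends only on $n$. We show next that a separable modified cost is not.

## 4. Lower Bounds with Three Assets

### 4.1. The Tracking Model

Our example has two parameters, $\sigma\in(0,1]$ and a small $\theta>0$. Let $f_1,f_2,f_3$ be independent standard normal variables, and let $\Sigma$ be the covariance matrix of

$$G_1=f_1+\theta f_2+\theta^2f_3,\qquad G_2=f_1-\theta f_2-\theta^2f_3,\qquad G_3=f_2.$$

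Assets 1 and 2 are nearly identical funds, and asset 3 hedges most of the difference between them. The target weights are

$$\pi_1=\pi_2=\tfrac12(1-\theta^2-\theta^3),\qquad\pi_3=\theta^3,$$

which leaves $\theta^2$ in cash. We take the rebalancing model of §2, normalized so that

$$A=\Sigma,\qquad\xi=(\sigma/\theta^2)JG,\qquad\delta_1=\delta_2=\delta_3=\sigma^{-2}. \tag{5}$$

**Proposition 4.1.** ***Failure of separable modifications.*** *In the model (5), for every $\sigma\in(0,1]$,*

$$\limsup_{\theta\to0}L^*\le3\qquad\text{and}\qquad\liminf_{\theta\to0}\ \inf_{\hat\kappa\ \mathrm{separable}}L(\hat\kappa)\ge\frac{\sigma^{-1/4}}{16}.$$

*Hence, for every $M$, there is a three-asset instance in which every separable modification has loss at least $ML^*$.*

The modification may depend on both $\sigma$ and $\theta$. The conclusion extends to any $n>3$ by adding uncorrelated assets with negligible shocks.

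To see what goes wrong, define the exposures

$$u=x_1+x_2,\qquad v=x_3+\theta(x_1-x_2),\qquad z=\theta^2(x_1-x_2),$$

so that $x'Ax=u^2+v^2+z^2$. Their shocks are

$$\xi^u=\sigma(f_1+O(\theta)),\qquad\xi^v=\sigma(f_2+O(\theta)),\qquad\xi^z=\sigma\theta(f_2+O(\theta)), \tag{6}$$

where $O(\theta)$ denotes a linear combination of the $f_i$ with coefficients of that order. Let $m=a_1+a_2$ be the net purchase of the two funds, and let $s=a_1-a_2$ be the switch between them. A trade changes $(u,v,z)$ by $(m,\ a_3+\theta s,\ \theta^2s)$.

Keeping each exposure in $[-1,1]$ gives a loss of at most $3+o(1)$. Although $z$ moves slowly, controlling it requires switches whose average size is comparable to that of the net purchases. The choice between the two funds must therefore depend substantially on $z$.

A separable rule makes this choice through the marginal losses

$$y_1=u+\theta(v+\theta z),\qquad y_2=u-\theta(v+\theta z),\qquad y_3=v. \tag{7}$$

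In the difference $y_1-y_2$, the signal $\theta z$ is masked by $v$. As $\theta\to0$, the signal can only break ties. Frequent ties require $v$ to take particular values with substantial probability, and this requires heavy trading of asset 3.

The rule could instead make large switches when ties do occur. To permit these, it must treat the funds as nearly free to trade, and it then trades $u$ too heavily. The proof shows that every separable rule faces this conflict.

### 4.2. The Expected-Utility Model

The example does not depend on the quadratic approximation. Consider the model of Brown and Smith (2011) with log utility. Holdings grow with their gross returns, costs are paid from cash, and short sales and borrowing are prohibited.

With i.i.d. returns, the frictionless value function is log wealth plus a constant. The modified one-step strategy therefore maximizes the expected logarithm of next period's wealth, computed with the cost of asset $i$ divided by $h_i$. We define the *growth loss* of a strategy as the limit superior of $T^{-1}$ times its shortfall in expected log wealth at time $T$, relative to the frictionless optimum.

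**Proposition 4.2.** ***Failure with log utility.*** *For every $M$, there is a market with three risky assets, i.i.d. lognormal returns and a common proportional cost rate in which:*

1. *The frictionless optimum holds positive amounts of all three assets and of cash.*
2. *For all constant divisors $h_1,h_2,h_3\ge1$, the growth loss of the modified one-step strategy exceeds $M$ times that of a fixed feasible, nonanticipative strategy.*

Because the comparison is with a feasible strategy, no improvement in the dual bound could close the duality gap in these markets.

## 5. Conclusion

In the tracking model, tuning a one-step heuristic asset by asset gives a uniform guarantee with two risky assets and none with three. The obstacle is that a useful combination of trades can carry little risk even though each of its legs carries a great deal. A rule that prices the legs separately responds mainly to the risks that cancel. When a duality gap persists after tuning and some assets are nearly redundant, this suggests trying divisors on portfolios.

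Our results concern ratios of losses in the worst case. The absolute losses in Proposition 4.2 are small, and the results are consistent with the good performance that Brown and Smith report for calibrated models. The proof of Proposition 4.1 uses compactness and does not say how small $\theta$ must be. We have not determined how quickly the worst ratio grows with the condition number of the correlation matrix.

## A. Appendix

### A.1. Proofs for §3

We begin with two standard facts.

**Lemma A.1.** *Let $w_0=0$ and $w_t=w_{t-1}+\zeta_t+k_t$, where the $\zeta_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$.*

1. *If $\bar{\mathbb E}[w^2]\le V$ and $\bar{\mathbb E}|k|\le B$, then $\sigma^2\le B(3\sigma+13\sqrt V)$.*
2. *If $w_t$ is $w_{t-1}+\zeta_t$ clipped to $[-b,b]$, then $\bar{\mathbb E}|k|\le\sigma^2/(2b)$.*

*Proof.* Sum the recursion over $j$ consecutive periods, take absolute values and average. This gives $\sigma\sqrt{2j/\pi}\le2\sqrt V+jB$. Let $j$ be the least integer exceeding $8\pi V/\sigma^2$. The left side is then at least $4\sqrt V$, so
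$$\sigma\le B\sqrt{2\pi j}\le B\left(\sqrt{2\pi}+4\pi\sqrt V/\sigma\right).$$
For part 2, each shock raises $\mathbb E[w^2]$ by $\sigma^2$, and clipping lowers $w^2$ by at least $2b|k_t|$. □

**Lemma A.2.** *If $A$ is diagonal, then $L^{\rm div}=L^*$ for every $C$.*

*Proof.* With a discount factor $\alpha<1$, the problem separates across assets. The value function $W_i$ of the pre-trade gap in asset $i$ is convex, even and Lipschitz. Hence $\frac12A_{ii}x^2+\alpha\mathbb EW_i(x+\xi_i)$ is smooth and even, with second derivative at least $A_{ii}$. The optimal trade therefore clips the gap to a symmetric interval with half-width in $(0,\delta_i/A_{ii}]$. This is a divisor strategy.

Uniformly over these intervals and over states in them, the expected loss in the next period is bounded, and the probability of moving to the upper endpoint is bounded away from zero. So $(1-\alpha)$ times the discounted loss differs from the long-run loss by $O(1-\alpha)$, uniformly.

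For an arbitrary strategy, the limit superior of $(1-\alpha)$ times the discounted loss is at most its long-run loss. Letting $\alpha\to1$ gives $L^{\rm div}\le L^*$. □

**Proof of Proposition 3.1.** Part 1 follows from Lemma A.2.

For part 2, take $A=I$, $C=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ and $\delta_i=\sigma_i^{-2}$, with $\sigma_2=\sigma_1^2$. Clipping both gaps to $[-1,1]$ shows that $L^*\le2$. A common divisor gives clipping levels with $b_1=\sigma_1^2b_2$. Suppose its loss is at most $R$.

Apply Lemma A.1 to asset 1 with $(V,B)=(b_1^2,R\sigma_1^2)$, and to asset 2 with $(V,B)=(2R,\sigma_2^2/(2b_2))$. We obtain
$$1\le R(3\sigma_1+13b_1),\qquad2b_2\le3\sigma_2+13\sqrt{2R}.$$
For any fixed $R$, these inequalities are incompatible when $\sigma_1$ is small. □

**Proof of Proposition 3.2.** In both parts, we normalize so that $L^*=0.995$. Some strategy then has loss at most 1.

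*Part 1.* By changing units, signs and labels, we may assume that $A_{11}=A_{22}=1$, $A_{12}=\rho\in[0,1)$ and $\delta_1\le\delta_2$. Put
$$\epsilon=1-\rho^2,\qquad d=\epsilon^{-1/2}\ge1,\qquad u=x_1+\rho x_2,\qquad v=x_2.$$
Then $x'Ax=u^2+\epsilon v^2$, $y_1=u$ and $y_2=\rho u+\epsilon v$. Let $\sigma_u$ and $\sigma_v$ be the standard deviations of the shocks to $u$ and $v$. Moving $u$ costs at least $\delta_1$ per unit, and moving $v$ costs at least $\delta_2$ per unit. Lemma A.1 therefore gives

$$\delta_1\sigma_u^2\le3\sigma_u+19,\qquad\delta_2\sigma_v^2\le3\sigma_v+19d. \tag{8}$$

We use the thresholds $b_1=b$ and $b_2=\rho b+\epsilon d$, with $b>0$ chosen below.

*Trading costs.* Since $|u_t|\le b$, asset 2 is sold only if $v_t\ge d$ and bought only if $v_t\le-d$. Each trade thus lowers $|v|$ by $|a_2|$ and lowers $v^2$ by at least $2d|a_2|$. Hence $\bar{\mathbb E}|a_2|\le\min\{\sigma_v,\sigma_v^2/(2d)\}$. Considering $\sigma_v\ge d$ and $\sigma_v<d$ in (8) gives $\delta_2\bar{\mathbb E}|a_2|\le22$.

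Next, $u_t$ is $u_{t-1}+\xi^u_t+\rho a_{t,2}$ clipped to $[-b,b]$. Consider the function equal to $u^2/(2b)$ on this interval and $|u|-b/2$ outside it. The shock raises its mean by at most $\min\{\sigma_u,\sigma_u^2/(2b)\}$. The trade in asset 2 raises it by at most $|a_2|$, and clipping lowers it by $|a_1|$. Thus

$$\bar{\mathbb E}[\kappa(a)]\le44+\delta_1\min\{\sigma_u,\ \sigma_u^2/(2b)\}. \tag{9}$$

*The case $\delta_1\sigma_u\le352$.* Take $b=\epsilon d\le1$. Then $|u_t|\le1$ and $|v_t|\le3d$, so the loss is at most $5+44+352=401$.

*The case $\delta_1\sigma_u>352$.* By (8), $\sigma_u<1$ and $\delta_1\sigma_u^2\le22$. Also $\sigma_v<d$, since otherwise (8) would give $\sigma_v\le22/\delta_2<\sigma_u<1\le d$. Hence $\delta_1\sigma_v^2\le22d$. Writing $\bar\sigma=\sigma_u+\sigma_v$, we have
$$\bar\sigma\le2d,\qquad\delta_1\bar\sigma^2\le88d.$$
Take $b=\delta_1\sigma_u^2/352$, so that $\sigma_u<b\le1$. By (9), trading costs are at most 220. It remains to bound $v$.

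Let $H(u)$ equal 0 for $u\le-b$, equal $(u+b)^2/(4b)$ for $|u|\le b$, and equal $u$ for $u\ge b$. This function is convex, nondecreasing and 1-Lipschitz. Define
$$w_t=(v_t-H(u_t)-d)^+,\qquad\Delta_t=\xi_t^v-H(u_{t-1}+\xi^u_t)+H(u_{t-1}).$$

We claim that $w_t\le(w_{t-1}+\Delta_t)^+$. If asset 1 is sold, then $u_t=b$, and $y_{t,2}\le b_2$ gives $v_t\le d$. If asset 2 is bought, then $v_t\le-d$. In both cases $w_t=0$. Otherwise $a_{t,2}\le0\le a_{t,1}$. Selling asset 2 cannot raise $v-H(u)$, because $\rho\le1$. Any subsequent purchase of asset 1 ends at $u=-b$ and so leaves $H$ unchanged. This proves the claim.

For $|u|\le b$, the remainder $H(u+\xi^u)-H(u)-H'(u)\xi^u$ is nonnegative. It equals $(\xi^u)^2/(4b)$ when $\xi^u$ points toward the origin and $|\xi^u|\le\sigma_u$. A standard normal $N$ has $\mathbb E[N^2;\,0<N<1]>1/11$. So, conditionally on the past,
$$\mathbb E\Delta_t\le-\frac{\sigma_u^2}{44b}=-\frac8{\delta_1},\qquad\mathbb E\Delta_t^2\le\bar\sigma^2,\qquad\mathbb E|\Delta_t|^3\le2\bar\sigma^3.$$

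Now average the inequality $((w+\Delta)^+)^3\le w^3+3w^2\Delta+3w\Delta^2+|\Delta|^3$ over time. This gives
$$\bar{\mathbb E}[w^2]\le\frac{\delta_1\bar\sigma^2}{8}\left(\bar{\mathbb E}[w]+\bar\sigma\right)\le11d\left(\bar{\mathbb E}[w]+2d\right).$$
Since $w_t$ is bounded, it follows that $\bar{\mathbb E}[w^2]\le(13d)^2$. As $v_t^+\le w_t+2d$, we get $\bar{\mathbb E}[(v^+)^2]\le(15d)^2$. The same bound holds for the negative part by symmetry. The loss is therefore at most $\frac12+225+220<450L^*$.

*Part 2.* Label the assets so that $\delta_1\le\dots\le\delta_n$. We write $K$ for constants depending only on $A$, taking the largest value over the finitely many labelings. With $\sigma_i^2=C_{ii}$, Lemma A.1 gives $\delta_i\min\{\sigma_i,\sigma_i^2\}\le K$.

Let $x^{(k)}=(x_k,\dots,x_n)$, and let $S_k$ be the Schur complement obtained from $A$ by eliminating the first $k-1$ coordinates. For $i\ge k$,
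$$(S_kx^{(k)})_i=y_i-\sum_{j<k}c^k_{ij}y_j,$$
where the coefficients depend only on $A$. Choose $b_1,b_2,\dots,b_n$ successively so that $b_i\ge1+\sum_{j<k}|c^k_{ij}|b_j$ for all $k\le i$. Under these thresholds, $x_t'Ax_t\le K$, and $-a_{t,i}(S_kx_t^{(k)})_i\ge|a_{t,i}|$ for $i\ge k$.

The function $H_k(x)=(1+x^{(k)\prime}S_kx^{(k)})^{1/2}$ is convex, so each trade lowers it by at least $-\nabla H_k(x_t)'a_t\ge|a_{t,k}|/K$. Its gradient and Hessian are bounded, so each shock raises its mean by at most
$$K\max_{i\ge k}\min\{\sigma_i,\sigma_i^2\}\le K/\delta_k.$$
Thus $\delta_k\bar{\mathbb E}|a_k|\le K$ for every $k$. □

**Proof of Proposition 3.3.** Let $N(a)=\sum_k|e_k'a|$. Both $N(a)$ and $\kappa(a)$ lie between $\|a\|_2$ and $\sqrt n\|a\|_2$, so $N/\sqrt n\le\kappa\le\sqrt nN$.

The problem with cost $N/\sqrt n$ has optimal loss at most $L^*$. By Lemma A.2, applied in the basis $(e_k)$, the strategies $\hat\kappa_h$ approach this optimum. Charging the true cost multiplies their losses by at most $n$. □

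### A.2. Proofs for §4

A *steady state* of a one-step strategy is a random triple $(x^-,\xi,a)$ with three properties: $\xi\sim N(0,C)$ is independent of $x^-$, the trade $a$ is chosen at $x^-+\xi$ by (3), and $x=x^-+\xi+a$ has the same law as $x^-$. Its loss is $\mathbb E[\frac12x'Ax+\kappa(a)]$.

The trade in (3) is continuous in the state. If $L(\hat\kappa)<\infty$, the time-averaged laws of $(x_{t-1},\xi_t,a_t)$ are tight. Any limit point is a steady state, and its loss is at most $L(\hat\kappa)$ by Fatou's lemma. It therefore suffices to prove lower bounds for steady states.

For a separable rule, (4) and the monotonicity of subdifferentials give

$$(y_i-\tilde y_i)(a_i-\tilde a_i)\le0,\qquad y_ia_i\le0, \tag{10}$$

where $(y,a)$ and $(\tilde y,\tilde a)$ are the marginal losses and trades at any two states.

**Proof of Proposition 4.1.** Let $\omega=1-\theta^2-\theta^3$. Since $(JG)_i=\pi_i(G_i-\pi'G)$,
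$$(JG)_1+(JG)_2=\omega\left((\theta^2+\theta^3)f_1-\theta^3f_2\right),\qquad(JG)_1-(JG)_2=\omega(\theta f_2+\theta^2f_3),$$
and $(JG)_3=O(\theta^3)$. This proves (6).

Suppose we clip each of $u,v,z$ to $[-1,1]$. By Lemma A.1, each of $|m|$, $|a_3+\theta s|$ and $|s|$ has long-run average at most $\sigma^2/2+o(1)$. Since $|a_1|+|a_2|\le|m|+|s|$, trading costs are at most $3/2+o(1)$. The quadratic loss is at most $3/2$. This proves the upper bound.

For the lower bound, fix $0<R<\sigma^{-1/4}/16$. Suppose that, along a sequence $\theta\to0$, there are separable rules with steady states of loss at most $R$. Then

$$\mathbb E[u^2+v^2+z^2]\le2R,\qquad\mathbb E\|a\|_1\le R\sigma^2. \tag{11}$$

We derive a contradiction in six steps.

*Step 1: Passing to a limit.* The vectors $(u^-,v^-,z^-,f,a)$ are tight. By passing to a subsequence and using Skorokhod's representation, we may assume that they converge almost surely. We discard the null set on which convergence or (4) fails. Unless stated otherwise, symbols now denote limits.

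The limits satisfy (11) and
$$u=u^-+\sigma f_1+m,\qquad v=v^-+\sigma f_2+a_3,\qquad z=z^-.$$
The vector $f$ is independent of $(u^-,v^-,z)$, and $(u,v,z)$ has the same law as $(u^-,v^-,z)$.

For any two outcomes, (7) and (10) imply

$$u>\tilde u\ \Rightarrow\ m\le\tilde m,\qquad\quad v>\tilde v\ \Rightarrow\ a_3\le\tilde a_3. \tag{12}$$

They also imply

$$v>\tilde v\ \Rightarrow\ s-\tilde s\le|m-\tilde m|. \tag{13}$$

To see this, note that $v>\tilde v$ gives $y_1-y_2>\tilde y_1-\tilde y_2$ for small $\theta$. So $y_1>\tilde y_1$ or $y_2<\tilde y_2$, and hence $a_1\le\tilde a_1$ or $a_2\ge\tilde a_2$. Either inequality gives (13), because $s=2a_1-m=m-2a_2$.

*Step 2: The variables $m$, $v$ and $z$ are independent.* By (12), $u>\tilde u$ implies $u-m>\tilde u-\tilde m$. Thus $u=k_1(u^-+\sigma f_1)$ for a nondecreasing function $k_1$. Similarly, $v=k_2(v^-+\sigma f_2)$.

These formulas define a Markov chain on $\mathbb R^2$. Its transition laws are images of equivalent Gaussian laws under one map, so they are mutually equivalent. The chain therefore has at most one invariant law.

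The law of $(u^-,v^-)$ conditioned on any event $\{z\in B\}$ of positive probability is invariant. So is the product of the marginal laws of $u^-$ and $v^-$. By uniqueness, $u^-$, $v^-$ and $z$ are independent. Finally, $m$ is a function of $(u^-,f_1)$ and $v$ is a function of $(v^-,f_2)$.

*Step 3: The variables $u$ and $v$ have only small atoms.* Suppose that $\mathbb P(u=c)=p$. The variable $u^-+\sigma f_1$ has density at most $1/(2\sigma)$, so it lies within $p\sigma/2$ of $c$ with probability at most $p/2$. Hence $\mathbb E|m|\ge p^2\sigma/4$. The same argument applies to $v$ and $a_3$. By (11), every atom of $u$ or $v$ has mass at most
$$q=2\sqrt{R\sigma}\le\tfrac12.$$

*Step 4: Large switches are negligible.* Let $g(a)=\min\{|a_1|,|a_2|\}$ if $a_1a_2<0$, and let $g(a)=0$ otherwise. Then $g$ is continuous and $|s|\le|m|+2g(a)$. We claim that there is a $c_0>0$ such that, for all small $\theta$ in the sequence and at every state,

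$$g(a)\ge3R\sigma^2\ \Rightarrow\ |y_1|+|y_2|\ge c_0. \tag{14}$$

If not, there is a subsequence of states with $\tilde y_1,\tilde y_2\to0$ and, say, $\tilde a_1\ge3R\sigma^2$ and $\tilde a_2\le-3R\sigma^2$. Compare each random outcome with these states using (10). If $u>0$, then eventually $a_2\le\tilde a_2$ and $a_1\le0$. If $u<0$, then eventually $a_1\ge\tilde a_1$ and $a_2\ge0$. Thus $|m|\ge3R\sigma^2$ whenever $u\ne0$. This event has probability at least $1/2$ by Step 3, which contradicts (11).

When $a_1a_2<0$, (7) and (10) give $|y_1|+|y_2|=2\theta|v+\theta z|$. The right side tends to zero almost surely. So (14) implies that, in the limit,

$$|s|\le|m|+6R\sigma^2. \tag{15}$$

We also need $s$ to be uniformly integrable along the sequence. Before taking the limit, let
$$D=\tfrac12(x^-+\xi)'A(x^-+\xi)-\tfrac12x'Ax=\sum_i|y_i||a_i|+\tfrac12a'Aa\ \ge0.$$
Stationarity gives $\mathbb ED=\frac12\operatorname{tr}(AC)\to\sigma^2$. The almost sure limit of $D$ is
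$$\tfrac12\left[(u^-+\sigma f_1)^2-u^2+(v^-+\sigma f_2)^2-v^2\right],$$
which has mean exactly $\sigma^2$. By Scheffé's lemma, $D$ converges in $L^1$. Now $m^2\le2D$, and (14) gives $g(a)\le3R\sigma^2+D/c_0$. Hence $s$ is uniformly integrable.

*Step 5: The switches must depend on $z$.* Let $\phi$ have bounded first, second and third derivatives. Before taking the limit, $z=z^-+\xi^z+\theta^2s$ and $\mathbb E\phi(z)=\mathbb E\phi(z^-)$. By (6),
$$\theta^{-2}\,\mathbb E\left[\phi(z^-+\xi^z)-\phi(z^-)\right]\to\tfrac12\sigma^2\,\mathbb E\phi''(z).$$
The variable $\theta^{-2}[\phi(z)-\phi(z-\theta^2s)]$ converges almost surely to $\phi'(z)s$ and is bounded by a multiple of $|s|$. By Step 4,
$$\tfrac12\sigma^2\,\mathbb E\phi''(z)=-\mathbb E[\phi'(z)s].$$

Taking $\phi(z)=z$ gives $\mathbb Es=0$. Now take $\phi(z)=(4R+z^2)^{1/2}$. Then $|\phi'|\le1$, and Jensen's inequality in the variable $z^2$ gives
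$$\mathbb E\phi''(z)\ge\frac{4R}{(6R)^{3/2}}\ge\frac1{4\sqrt R}.$$
Let $\bar s=\mathbb E[s\mid m,v]$. By Step 2, $\mathbb E[\phi'(z)\bar s]=\mathbb E\phi'(z)\,\mathbb Es=0$. Therefore

$$\mathbb E|s-\bar s|\ge\frac{\sigma^2}{8\sqrt R}. \tag{16}$$

*Step 6: The switches are almost determined by $m$ and $v$.* Relations (13) and (15) extend to the support of the law of $(m,v,s)$. Let $\ell(m,v)$ be the diameter of the section of this support at $(m,v)$, taken to be zero if the section is empty. Then $|s-\bar s|\le\ell(m,v)$ almost surely.

Fix $m$. By (13), the sections for different values of $v$ lie in intervals with disjoint interiors. By (15),
$$\sum_v\ell(m,v)\le2(|m|+6R\sigma^2).$$
In particular, only countably many terms are nonzero. Since $v$ is independent of $m$ and its atoms have mass at most $q$,
$$\mathbb E|s-\bar s|\le2q\left(\mathbb E|m|+6R\sigma^2\right)\le28R^{3/2}\sigma^{5/2}.$$
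Together with (16), this gives $224R^2\sigma^{1/2}\ge1$. That contradicts $R<\sigma^{-1/4}/16$. □

**Proof of Proposition 4.2.** In the model (5), let $\Lambda$ be the infimum of the steady-state losses of separable rules. Let $L_0$ be the loss of the strategy that clips $u,v,z$ to $[-1,1]$. By the preceding proof, we can fix $\sigma$ and $\theta$ so that $\Lambda>ML_0$. We rescale this instance so that $C=J\Sigma J$, and write $\delta$ for the resulting common cost rate.

*The market.* For small $\eta>0$, let cash have gross return 1 and let the cost rate be $\eta^3\delta$. Let the risky gross returns be
$$r_i=\exp\left(\eta G_i+\eta^2(\mu_i-\Sigma_{ii}/2)\right),\qquad\mu=\Sigma\pi.$$
For weights $p\ge0$ with $\mathbf 1'p\le1$, put $F(p)=\mathbb E\log(1+p'(r-\mathbf 1))$. The argument of the logarithm is at least $\min\{1,r_1,r_2,r_3\}$. By dominated convergence, $\eta^{-2}F(p)\to\mu'p-\frac12p'\Sigma p$ uniformly on this simplex, together with its first two derivatives. The maximizer $p^*$ of $F$ thus converges to the interior point $\pi$. This proves part 1 for small $\eta$.

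Let $p_t$ be the post-trade weights and put $x_t=(p_t-p^*)/\eta$. Let $\eta a_t$ be the trade as a fraction of pre-trade wealth. The growth loss is the long-run average of

$$F(p^*)-F(p_t)-\log\left(1-\eta^4\delta\|a_t\|_1\right)=\eta^4(1+o(1))\left(\tfrac12x_t'\Sigma x_t+\delta\|a_t\|_1\right), \tag{17}$$

where $o(1)$ is uniform over feasible positions and trades. The pre-trade weights are $p^-_{t,i}=p_{t-1,i}\,r_{t,i}/(1+p_{t-1}'(r_t-\mathbf 1))$, and $p_t=(p_t^-+\eta a_t)/(1-\eta^4\delta\|a_t\|_1)$. Hence

$$x_t=x_{t-1}+JG_t+a_t+o(1), \tag{18}$$

uniformly when $x_{t-1}$, $G_t$ and $a_t$ are bounded.

*A good strategy.* Run the clipping strategy in the tracking model with shocks $JG_t$, and trade to the weights $p^*+\eta x_t$. These gaps are bounded, so the weights are feasible for small $\eta$. By dominated convergence, $(p_t^--p_{t-1})/\eta-JG_t\to0$ in $L^1$, uniformly over all periods after the first. By (17), the growth loss is at most $\eta^4(L_0+o(1))$.

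*The heuristic.* Fix $R$ with $ML_0<R<\Lambda$. Suppose that, along a sequence $\eta\to0$, some divisors $h_i\ge1$ give growth loss at most $\eta^4R$. Choose horizons $T_\eta\to\infty$ over which the average expected value of (17) is at most $\eta^4(R+o(1))$. Draw $t$ uniformly from $\{1,\dots,T_\eta\}$.

The triples $(x_{t-1},G_t,a_t)$ are tight. Pass to a subsequence along which they converge in law and $\delta/h_i\to b_i\in[0,\delta]$. By (18), the limit satisfies $x=x^-+JG+a$. Moreover, $x$ has the law of $x^-$, and $G$ is independent of $x^-$. By (17) and Fatou's lemma, the expected tracking loss of the limit is at most $R$.

When $x_t$ and $a_t$ are bounded and $\eta$ is small, the portfolio constraints are slack. The first-order condition of the heuristic is then
$$\frac{\partial_iF(\hat p)}{\mathbb E\left[(1+\hat p'(r-\mathbf 1))^{-1}\right]}\in\frac{\eta^3\delta}{h_i}\,\partial|a_{t,i}|,$$
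where $\hat p=p_t+O(\eta^4)$ denotes the weights computed with the modified costs. The left side equals $-\eta^3((\Sigma x_t)_i+o(1))$. The limit therefore satisfies (4) with $\hat\kappa_i(a_i)=b_i|a_i|$.

The limit is thus a steady state of a separable rule with loss less than $\Lambda$, which is impossible. So, for all sufficiently small $\eta$, every choice of divisors has growth loss greater than $\eta^4R$. Since $R>ML_0$, this proves part 2. □
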